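\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{A Short Regret Analysis of Federated Thompson Sampling\\ via Past Optimistic Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Federated Thompson sampling} (FTS) is a \emph{Bayesian optimization} algorithm in which an agent mixes queries chosen from its own Gaussian process posterior with queries suggested by other agents. Dai, Low and Jaillet (2020) bounded its cumulative regret for arbitrarily heterogeneous agents, using error bounds for random features, saturated sets and the Azuma--Hoeffding inequality. This paper gives a short, self-contained proof of their theorem which needs none of these tools: We (a) charge every suggested query the largest possible regret, which their bound already allows, (b) compare every other query with the least uncertain optimistic query made so far, in one deterministic chain of inequalities, and (c) read the confidence bound off Bayes' rule. The resulting guarantee is somewhat stronger than the original. It holds for all horizons at once and for any mixing probabilities, and it involves no property of the other agents.
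\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Bayesian optimization} (BO) searches for the maximum of an unknown function using a small number of noisy evaluations. In \emph{federated BO} (FBO), several agents face related problems of this kind and help one another without revealing their observations. Dai, Low and Jaillet~\cite{dai2020} introduced this setting together with the \emph{federated Thompson sampling} (FTS) algorithm. In each iteration, FTS tosses a coin to decide between a step of \emph{Thompson sampling} (TS) and a query suggested by another agent. Their main theorem bounds the regret of FTS however much the agents' objective functions differ. Its proof takes eleven lemmas and deals with two challenges.

The first challenge is that a suggested query is computed from an approximate model of a different function. The work of~\cite{dai2020} estimates the resulting error term by term. However, that estimate is never smaller than the range of the objective function. It is therefore enough to count the suggested queries.

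The second challenge belongs to TS itself. An \emph{optimistic} sample, which overestimates the optimal value, leads to a query whose regret is bounded by a multiple of its posterior standard deviation. Only a constant fraction of the samples are guaranteed to be optimistic, and the others are usually handled in conditional expectation. We handle them on the realized sample path. Among $m$ optimistic queries, one has a standard deviation of order $m^{-1/2}$, up to the information gain. This query is nearly optimal, and it remains accurately estimated because posterior variances never increase. Every later sample therefore has a nearly optimal value at this query, so it is nearly optimistic too. The argument joins a proof sketch of Abeille and Lazaric~\cite{abeille2017} with a selection step used by Wang et al.~\cite{wang2026} for simple regret (Section~\ref{sec:related}).

This paper turns the two observations into a proof of the full theorem of~\cite{dai2020}, for the same algorithm and with explicit constants (Section~\ref{sec:theory}). The proof consists of three short lemmas and a summation (Appendix~\ref{app:proof}). Apart from elementary facts about Gaussian distributions, the only probabilistic result that it quotes is the maximal inequality for nonnegative supermartingales.

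\section{Background}
\label{sec:background}
\textbf{Bayesian Optimization (BO) and Gaussian Process (GP).}
As in the theorem of~\cite{dai2020}, the domain $\X\subset\mathbb{R}^D$ is finite and $k$ is a \emph{squared exponential} (SE) kernel with $k(x,x)\le1$. The matrix $K\triangleq[k(x,x')]_{x,x'\in\X}$ is then positive definite, and we use nothing else about $k$. We regard functions on $\X$ as vectors and write $\|h\|_A^2\triangleq h^\top Ah$. The objective function $f$ has norm at most $B$ in the reproducing kernel Hilbert space of $k$. Hence $\|f\|_{K^{-1}}\le B$ and $|f(x)|\le B$ for all $x$.

Querying $x_t$ returns $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t\sim\mathcal{N}(0,\sigma^2)$ is independent of everything up to and including the choice of $x_t$. Fix a maximizer $x^*$ of $f$. The instantaneous regret is $r_t\triangleq f(x^*)-f(x_t)\le2B$, and the \emph{cumulative regret} is $R_T\triangleq\sum_{t=1}^Tr_t$.

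For a regularization parameter $\lambda>0$, the GP posterior mean and covariance are
\[
\mu_t(x)\triangleq k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad
C_t(x,x')\triangleq k(x,x')-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x'),
\]
where $K_t\triangleq[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)\triangleq[k(x,x_i)]_{i\le t}$, with $\mu_0=0$ and $C_0=K$. The work of~\cite{dai2020} takes $\lambda=\sigma^2$. Define
\[
\sigma_t(x)\triangleq\sqrt{C_t(x,x)},\qquad w_t\triangleq\sigma_{t-1}(x_t),\qquad
\gamma_t\triangleq\max_{x_1,\dots,x_t\in\X}\tfrac12\log\det(I+\lambda^{-1}K_t).
\]
We call $w_t$ the \emph{width} of iteration $t$, and $\gamma_t$ is the \emph{maximum information gain}. By the matrix inversion lemma, $C_t^{-1}=K^{-1}+\lambda^{-1}\sum_{s\le t}e_{x_s}e_{x_s}^\top$, where $e_x$ is the coordinate vector of $x$. Consequently $0<\sigma_t(x)\le\sigma_{t-1}(x)\le1$. Applying the matrix determinant lemma one observation at a time, and then to all of them together, gives
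\begin{equation}
\sum_{s=1}^t\log(1+w_s^2/\lambda)=\log\frac{\det K}{\det C_t}=\log\det(I+\lambda^{-1}K_t)\le2\gamma_t .
\label{eq:det}
\end{equation}
By concavity, $\log(1+w^2/\lambda)\ge w^2\log(1+1/\lambda)$ for $w\in[0,1]$. This yields the familiar bound of~\cite{srinivas2010}:
\begin{equation}
\sum_{t=1}^Tw_t^2\le\Gamma_T\triangleq\frac{2\gamma_T}{\log(1+1/\lambda)} .
\label{eq:widths}
\end{equation}

\noindent\textbf{Problem Setting of Federated Bayesian Optimization.}
The \emph{target agent} $\mathcal{A}$ maximizes $f$ with help from agents $\mathcal{A}_1,\dots,\mathcal{A}_N$. Agent $\mathcal{A}_n$ holds $t_n$ observations of its own function $g_n$, also of norm at most $B$, and $d_n\triangleq\max_x|f(x)-g_n(x)|$. It approximates its posterior by a linear model in $M$ shared \emph{random Fourier features} $\phi(x)$, and sends $\mathcal{A}$ a sampled weight vector. We write $\omega_{n,t}$ for the vector available in iteration $t$. It may be sent once or refreshed over time.

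\section{Federated Bayesian Optimization (FBO)}
\subsection{Federated Thompson Sampling (FTS)}
\label{sec:fts}
FTS~\cite{dai2020} is specified by a deterministic sequence of probabilities $[p_t]_{t\ge1}$, a distribution $P_N$ over the other agents, and $\delta\in(0,1)$. Put
\[
\ell\triangleq\log(4/\delta),\qquad\beta_t\triangleq B+\sigma\sqrt{2(\gamma_{t-1}+1+\ell)} .
\]
A coin toss decides the type of iteration $t$:
\begin{itemize}
\item With probability $p_t$, it is \emph{local}: $x_t$ maximizes a sample $f_t\sim\mathcal{N}(\mu_{t-1},\beta_t^2C_{t-1})$.
\item Otherwise, it is \emph{federated}: $x_t$ maximizes $\phi(x)^\top\omega_{n,t}$, with $n$ drawn from $P_N$.
\end{itemize}
In both cases, $\mathcal{A}$ observes $y_t$ and updates its posterior. For the analysis, we let $f_t$ be drawn in every iteration and ignored in the federated ones. Let $\mathcal{F}_{t-1}$ record everything that precedes the coin and the sample of iteration $t$, including the messages. Given $\mathcal{F}_{t-1}$, the coin and $f_t$ are independent and have the laws above.

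\subsection{Comparison with Other Analyses of TS}
\label{sec:comparison}
In~\cite{dai2020}, Lemmas 3--5 control the federated iterations with the help of approximation bounds from~\cite{mutny2018}. We replace them by the inequality $r_t\le2B$. Lemmas 6--11 bound the probability of querying an \emph{unsaturated} point, deduce a bound on the conditional expected regret, and apply the Azuma--Hoeffding inequality. We replace them by two counts of coin tosses and the chain~\eqref{eq:chain}. The confidence bound, which~\cite{dai2020} quotes, is proved here.

One could instead combine $r_t\le2B$ with another existing analysis of TS. The rigorous analyses of cumulative regret known to us that allow a general domain use saturated sets~\cite{agrawal2013,chowdhury2017}, convexity of the optimal value~\cite{abeille2017,janz2023}, or the Gaussian Poincar\'e inequality~\cite{perneczky2026}. Each first obtains a bound in terms of a conditional moment of $w_t$, and then needs a concentration inequality to return to the realized widths in~\eqref{eq:widths}. Our proof omits both stages, as it never takes the expectation of a regret or of a width. In exchange, it requires earlier queries to remain available, which is the case in BO.

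\section{Theoretical Results}
\label{sec:theory}
The result to be proved is Theorem 1 of~\cite{dai2020}. The notation $\Ot$ hides logarithmic factors and, as in that work, treats the noise level $\sigma$ and the kernel as fixed.

\begin{theorem}[Dai, Low and Jaillet]
\label{thm:source}
Let $\lambda=\sigma^2$ and $c_t\triangleq\beta_t(1+\sqrt{2\log(|\X|t^2)})$. Suppose that $p_t\in(0,1]$ increases to $1$ and that $(1-p_t)c_t\le(1-p_1)c_1$ for all $t$. Then, with probability at least $1-\delta$, FTS satisfies
\[
R_T=\Ot\Big((B+1/p_1)\gamma_T\sqrt T+\sum_{t=1}^T\psi_t\Big),\qquad
\psi_t\triangleq2(1-p_t)\sum_{n=1}^NP_N[n]\Delta_{n,t},
\]
where $\Delta_{n,t}=\Ot(M^{-1/2}Bt_n^2+B+\sqrt{\gamma_{t_n}}+\sqrt M+d_n+\sqrt{\gamma_t})$.
\end{theorem}

The exact definition of $\Delta_{n,t}$ in~\cite[Appendix C]{dai2020} is a sum of five nonnegative terms. Two of them are $c_t$ and $B+\sigma\sqrt{2(\gamma_{t_n}+1+\log(8N/\delta))}$. So $\Delta_{n,t}\ge2B$ by definition, and
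\begin{equation}
\psi_t\ge4B(1-p_t).
\label{eq:psi}
\end{equation}
We obtain Theorem~\ref{thm:source} from the following explicit bound (both are proved in Appendix~\ref{app:proof}). With $Z\sim\mathcal{N}(0,1)$, define
\[
\kappa\triangleq\max\{1,\lambda^{-1/2}\},\qquad q\triangleq\mathbb{P}(Z\ge\kappa),\qquad
u_t\triangleq\sqrt{2\log(8|\X|t^2/\delta)},\qquad b_t\triangleq\beta_t(\kappa+u_t).
\]

\begin{theorem}
\label{thm:main}
Let $\lambda>0$ and $p_t\in[0,1]$ be arbitrary, and let the queries of the federated iterations be chosen by any rule. With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le9b_T\sqrt{T\Gamma_T/q}+10B\ell/q+4B\sum_{t=1}^T(1-p_t).
\]
\end{theorem}

For fixed $\sigma$ and $\lambda$, the first two terms are $\mathcal{O}\big((B+\sqrt{\gamma_T+\ell})\sqrt{T\gamma_T(\log(|\X|T)+\ell)}+B\ell\big)$. Neither the factor $1/p_1$ nor the conditions on $[p_t]_{t\ge1}$ are needed. The bound is also free of $M$, $t_n$ and $d_n$, so it covers growing $t_n$ and even adversarial messages. Like Theorem~\ref{thm:source}, it limits the harm that collaboration can do and does not quantify its benefit.

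The role of $\lambda$ needs a comment. The confidence bound in~\cite{dai2020} is quoted from~\cite[Theorem 2]{chowdhury2017}, which is stated for $\lambda=1+2/T$, whereas the posterior in~\cite{dai2020} has $\lambda=\sigma^2$. Theorem~\ref{thm:main} covers both choices. Whenever $\lambda\ge1$, we have $\kappa=1$ and $q>0.15$. When $\lambda=\sigma^2<1$, the constant $1/q$ depends only on $\sigma$, but it grows exponentially in $1/\sigma^2$. Some exponential dependence is unavoidable for that choice: Appendix~\ref{app:noise} shows that the constant hidden in Theorem~\ref{thm:source} must be at least $e^{\Omega(1/\sigma)}$.

\section{Related Works}
\label{sec:related}
FTS was proposed in~\cite{dai2020} and given a differentially private variant in~\cite{dai2021}. Its original analysis follows the saturated-set method, which is due to Agrawal and Goyal~\cite{agrawal2013}, was carried over to GPs in~\cite{chowdhury2017}, and remains in use~\cite{roy2026,vakili2021}.

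Two works are closest to our treatment of the local iterations. Abeille and Lazaric~\cite[Section 4]{abeille2017} explain linear TS by bounding the regret of a step through the width of an earlier optimistic step, using the monotonicity of the design matrix. The idea behind~\eqref{eq:chain} is theirs. They present it as a sketch on the unit ball, with widths weighted by the waiting times between optimistic steps, and their formal proof works with conditional expectations instead. Wang et al.~\cite[Theorem 1]{wang2026} count the optimistic iterations by a Chernoff bound and select one of small width, in order to bound the regret of the \emph{best} query of noiseless TS. Our contribution is to let the selected query serve as the comparison point for \emph{every} later local query. This gives a complete pathwise bound on the cumulative regret, and arbitrary queries can be interleaved without affecting it.

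The remaining ingredients are standard. Charging the maximal regret to a few randomly chosen iterations is the usual treatment of $\varepsilon$-greedy exploration (see, e.g.,~\cite{auer2002}). Lemma~\ref{lem:confidence} is a confidence bound of the type established in~\cite{abbasi2011,chowdhury2017}. We prove it with the prior--posterior ratio martingale of~\cite{waudby2020}, which has been applied to GPs in~\cite{neiswanger2021} and to Gaussian linear regression in~\cite{kirschner2025}.

\section{Conclusion and Future Works}
The regret guarantee of FTS follows from a confidence bound, two counts of coin tosses, and the fact that posterior variances do not increase. The proof does not look at the messages of the other agents. A natural next question is whether similar agents provably reduce the regret. The chain~\eqref{eq:chain} suggests a starting point, since any nearly optimal query of small width can serve as the comparison point, including a suggested one.

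\appendix
\section{Proof of Theorems~\ref{thm:source} and~\ref{thm:main}}
\label{app:proof}
We use Ville's maximal inequality~\cite{ville1939} in the following form: if $(W_t)_{t\ge0}$ is a nonnegative supermartingale with $W_0=1$, then with probability at least $1-e^{-\ell}=1-\delta/4$, we have $W_t\le e^{\ell}$ for all $t$.

The first lemma places $f$ near the posterior mean.

\begin{lemma}
\label{lem:confidence}
With probability at least $1-\delta/4$, we have $|f(x)-\mu_{t-1}(x)|\le\kappa\beta_t\sigma_{t-1}(x)$ for all $t\ge1$ and $x\in\X$.
\end{lemma}
\begin{proof}
Let $v^2\triangleq\sigma^2/\lambda$, and let $\pi_t$ be the density of $\mathcal{N}(\mu_t,v^2C_t)$ on $\mathbb{R}^{\X}$. For every data sequence, $\pi_t$ is the posterior obtained from the prior $\pi_0$ and the likelihood $L_t(h)\triangleq\prod_{s\le t}e^{-(y_s-h(x_s))^2/(2\sigma^2)}$. Bayes' rule, evaluated at the point $f$, gives
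\[
W_t\triangleq\frac{\pi_0(f)}{\pi_t(f)}=\int\frac{L_t(h)}{L_t(f)}\,\pi_0(h)\,\mathrm{d}h .
\]
For fixed $h$, iteration $t$ multiplies the likelihood ratio by $e^{a\epsilon_t/\sigma^2-a^2/(2\sigma^2)}$ with $a=h(x_t)-f(x_t)$. This factor has mean $1$ given $\mathcal{F}_{t-1}$ and $x_t$. By Tonelli's theorem, $W_t$ is a nonnegative martingale with $W_0=1$. So, with probability at least $1-\delta/4$, for all $t\ge0$,
\[
2\ell\ge2\log W_t=\frac{\|f-\mu_t\|^2_{C_t^{-1}}-\|f\|^2_{K^{-1}}}{v^2}-\log\frac{\det K}{\det C_t}.
\]
By~\eqref{eq:det}, $\|f-\mu_t\|^2_{C_t^{-1}}\le B^2+2v^2(\gamma_t+\ell)$. This is at most $\kappa^2\beta_{t+1}^2$, because $\kappa\ge1$ and $v\le\kappa\sigma$. Finally, $|f(x)-\mu_t(x)|\le\sigma_t(x)\|f-\mu_t\|_{C_t^{-1}}$ by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma concerns only the internal randomness of FTS. Given $\mathcal{F}_{t-1}$ and the coin of iteration $t$, each of the variables
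\[
z_t(x)\triangleq\frac{f_t(x)-\mu_{t-1}(x)}{\beta_t\sigma_{t-1}(x)}
\]
is standard Gaussian. Call iteration $t$ \emph{optimistic} if it is local and $z_t(x^*)\ge\kappa$. A local iteration is thus optimistic with probability exactly $q$, whatever the past. Among the first $t$ iterations, let $J_t$ be the number of local ones and $m_t$ the number of optimistic ones.

\begin{lemma}
\label{lem:coins}
Each of the following holds with probability at least $1-\delta/4$:
\begin{itemize}
\item[(a)] $|z_t(x)|\le u_t$ for all $t\ge1$ and $x\in\X$;
\item[(b)] $t-J_t\le2\sum_{s=1}^t(1-p_s)+\ell$ for all $t\ge1$;
\item[(c)] $m_t\ge qJ_t/2-\ell$ for all $t\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\mathbb{P}(|Z|>u)\le e^{-u^2/2}$, statement (a) fails with probability at most $\sum_t\delta/(8t^2)\le\delta/4$. A Bernoulli variable $Y$ with mean $a$ satisfies
\[
\mathbb{E}[e^{Y}]=1+(e-1)a\le e^{2a},\qquad\mathbb{E}[e^{-Y}]=1-(1-e^{-1})a\le e^{-a/2}.
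\]
The first bound, with $a=1-p_t$, shows that $\exp(t-J_t-2\sum_{s\le t}(1-p_s))$ is a supermartingale. The second, with $a=q$, shows the same for $\exp(qJ_t/2-m_t)$, which changes only in local iterations. Ville's inequality gives (b) and (c).
\end{proof}

The four events of Lemmas~\ref{lem:confidence} and~\ref{lem:coins} hold together with probability at least $1-\delta$. We assume them from now on, and the rest of the argument is deterministic.

\begin{lemma}
\label{lem:chain}
Every local iteration $t\le T$ with $m_t\ge1$ satisfies $r_t\le b_Tw_t+2b_T\sqrt{\Gamma_T/m_t}$.
\end{lemma}
\begin{proof}
Since $b_t$ is nondecreasing, Lemmas~\ref{lem:confidence} and~\ref{lem:coins}(a) give
\begin{equation}
|f_i(x)-f(x)|\le b_T\sigma_{i-1}(x)\qquad\text{for all }i\le T\text{ and }x\in\X .
\label{eq:close}
\end{equation}
Among the $m_t$ optimistic iterations up to $t$, let $s$ have the smallest width. By~\eqref{eq:widths}, $w_s^2\le\Gamma_T/m_t$. By the choice of $x_s$, optimism and Lemma~\ref{lem:confidence},
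\[
f_s(x_s)\ge f_s(x^*)\ge\mu_{s-1}(x^*)+\kappa\beta_s\sigma_{s-1}(x^*)\ge f(x^*).
\]
Moreover, $\sigma_{t-1}(x_s)\le\sigma_{s-1}(x_s)=w_s$. So~\eqref{eq:close} places both $f_s(x_s)$ and $f_t(x_s)$ within $b_Tw_s$ of $f(x_s)$. Since $x_t$ maximizes $f_t$, one more use of~\eqref{eq:close} gives
\begin{equation}
f(x^*)\le f_s(x_s)\le f_t(x_s)+2b_Tw_s\le f_t(x_t)+2b_Tw_s\le f(x_t)+b_Tw_t+2b_Tw_s ,
\label{eq:chain}
\end{equation}
which proves the claim.
\end{proof}

It remains to sum over the iterations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T$. Suppose that $t\le T$ is the $j$-th local iteration and that $j>4\ell/q$. Then $m_t\ge qj/2-\ell>qj/4$ by Lemma~\ref{lem:coins}(c), so Lemma~\ref{lem:chain} applies. By~\eqref{eq:widths} and the Cauchy--Schwarz inequality, the total regret of these iterations is at most
\[
b_T\sum_{t=1}^Tw_t+4b_T\sum_{j=1}^T\sqrt{\frac{\Gamma_T}{qj}}
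\le b_T\sqrt{T\Gamma_T}+8b_T\sqrt{T\Gamma_T/q}\le9b_T\sqrt{T\Gamma_T/q}.
\]
There remain at most $4\ell/q$ local iterations and, by Lemma~\ref{lem:coins}(b), at most $\ell+2\sum_{t\le T}(1-p_t)$ federated ones. Each has regret at most $2B$, so together they contribute at most $10B\ell/q+4B\sum_{t\le T}(1-p_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Apply Theorem~\ref{thm:main} with $\lambda=\sigma^2$. Then $\kappa$, $q$, $\Gamma_T/\gamma_T$ and $\gamma_1$ are positive constants, and $\gamma_T\ge\gamma_1$. Hence $b_T=\Ot(B+\sqrt{\gamma_T})$, and the first two terms of the bound are $\Ot((B+1)\gamma_T\sqrt T)$, where $B+1\le B+1/p_1$. By~\eqref{eq:psi}, the third term is at most $\sum_{t=1}^T\psi_t$.
\end{proof}

\section{Dependence on the Noise Level when $\lambda=\sigma^2$}
\label{app:noise}
This example supports the last remark of Section~\ref{sec:theory} and is not part of the proof above. Let $\lambda=\sigma^2\le1$ and $p_t=1$ for all $t$, so that $\psi_t=0$. Take $\X=\{x^*,x^\circ\}$, $f(x^*)=\sigma$, $f(x^\circ)=0$ and $B=2\sigma$, and suppose first that $K=I$. A point queried $n\ge1$ times, with outputs summing to $S$, has posterior mean $S/(n+\sigma^2)$ and posterior standard deviation at most $\sigma$.

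Draw in advance the noises $\xi_1,\xi_2,\dots$ of the successive queries at $x^\circ$. Let $E$ be the event that
\[
x_1=x^*,\qquad y_1\le-8\sigma,\qquad x_2=x^\circ,\qquad\xi_1+\dots+\xi_n\ge-2\sigma n\ \text{ for all }n\ge1 .
\]
Each given the preceding ones, these four conditions have probabilities $1/2$, $\mathbb{P}(Z\ge9)$, at least $1/2$, and at least $1-\sum_{n\ge1}e^{-2n}>1/2$. Thus $\mathbb{P}(E)\ge2\delta$ for the absolute constant $\delta\triangleq\mathbb{P}(Z\ge9)/16$.

Since $\gamma_T\le\log(1+T/\sigma^2)$, we have $\beta_Tu_T=\mathcal{O}(\sigma\log(T/\sigma))$ for $T\ge2$. Hence there is an absolute constant $\eta>0$ such that $\beta_Tu_T<1$ for $T=\lfloor e^{\eta/\sigma}\rfloor$ and all small $\sigma$. Suppose that $E$ and the event of Lemma~\ref{lem:coins}(a) both hold. If $3\le t\le T$ and $x_2=\dots=x_{t-1}=x^\circ$, then $\mu_{t-1}(x^*)\le-4\sigma$ and $\mu_{t-1}(x^\circ)\ge-2\sigma$. It follows that $f_t(x^*)<-3\sigma<f_t(x^\circ)$, so $x_t=x^\circ$. By induction, $R_T=\sigma(T-1)$ with probability at least $2\delta-\delta/4>\delta$.

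For fixed $\sigma$ and $T$, the joint density of the samples and outputs is continuous in $K$. By Scheff\'e's lemma, the same conclusion holds for the SE kernel with $k(x,x)=1$ once the two points are far enough apart. The regret $\sigma(T-1)$ exceeds $(B+1)\gamma_T\sqrt T$, multiplied by any fixed power of $\log T$, by a factor $e^{\Omega(1/\sigma)}$.

\end{document}
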